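# The Sharp Depth–Width Error Law for Parallelizable Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacks of order-symmetric state-space layers cannot simulate a non-solvable flow, but they can approximate it. Heo et al. showed that $k$ abelian layers reach error $O(\epsilon^{2^k})$ on a short horizon $\epsilon$. Their result leaves open how the error depends on width, and whether the rate is optimal beyond one layer. We settle both questions for non-solvable targets that can be driven in every direction. For $k\ge2$ layers of width $w$, the optimal error is $\epsilon^{2^k}/\Theta(w)^{(k-3/2)2^k+1}$, with constants independent of depth. The lower bound is topological and holds in exact arithmetic for arbitrary output maps. For rotations, the law extends to long horizons. We also show that diagonal layers have optimal order $\epsilon^{4^k}$, and we determine the depth they need for a given accuracy up to an additive constant.

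## 1 Introduction

Tracking the orientation of a rigid body requires composing operations that do not commute. Scalable state-space models (SSMs) such as Mamba [2] are instead built from commuting transitions. At fixed depth, this rules out exact tracking of non-solvable groups under several models of computation [3, 4, 5].

Heo et al. [1] turned this obstruction into an approximation problem. They identified the stacking of layers with the extension of Lie algebras, and deduced that $k$ abelian layers approximate a non-solvable flow with error $O(\epsilon^{2^k})$ [1, Thm. 3.4, Cor. 3.6]. That bound specifies no width. Their dimension count for the underlying nilpotent truncation is exponential in its class [1, Cor. 3.8], hence doubly exponential in $k$. Their error lower bound [1, Thm. 3.2] covers a single layer.

This leaves the question: *What is the smallest error that a model of given depth and width can achieve?*

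We show that, for $k\ge 2$ abelian layers of width $w$, the answer satisfies

$$
\frac{\epsilon^{2^k}}{(Cw)^{\alpha_k}}\;\le\;\text{optimal error}\;\le\;\frac{\epsilon^{2^k}}{(cw)^{\alpha_k}},
\qquad \alpha_k=\Bigl(k-\frac32\Bigr)2^k+1,
$$

where $c$ and $C$ depend only on the target. Thus the order $2^k$ is optimal, and a width independent of $k$ attains it. Further width reduces the error as $w^{-3}$, $w^{-13}$ and $w^{-41}$ at depths two, three and four. Diagonal layers with an additive input term raise the order from $2^k$ to $4^k$, which is again optimal.

## 2 Mathematical Preliminaries

We work in the continuous-time framework of [1]. Matrix norms are Euclidean operator norms.

### 2.1 The target Lie equation

A *target* is a controlled Lie equation

$$
\dot\Phi(t,s)=\mathbf A(x(t))\,\Phi(t,s),\qquad \Phi(s,s)=I,
$$

with a real-analytic generator $\mathbf A:\mathcal X\to\mathbb R^{n\times n}$ and bounded measurable inputs $x:[0,\epsilon]\to\mathcal X$. We normalize $\|\mathbf A(x)\|\le1$, so the horizon $\epsilon$ bounds the generator mass $\int\|\mathbf A(x(t))\|\,dt$. Affine targets are included by homogenization.

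**Definition 2.1 (Simple triple).** The target has a *simple triple* if there are linearly independent matrices $X_1,X_2,X_3$ such that all six matrices $\pm X_a$ are values of $\mathbf A$, and

$$
[X_a,X_b]=\gamma_\ell X_\ell,\qquad \gamma_\ell\ne0,
$$

for each cyclic permutation $(a,b,\ell)$ of $(1,2,3)$.

Rotations about the three coordinate axes are an example. More generally, a Levi factor of any non-solvable real Lie algebra $\mathfrak g$ contains $\mathfrak{so}(3)$ or $\mathfrak{sl}(2,\mathbb R)$, and both have a basis with these relations. So a simple triple exists whenever the values of $\mathbf A$ contain a neighborhood of zero in a non-solvable $\mathfrak g$. Only our lower bounds use this hypothesis.

### 2.2 Deep structure

**Definition 2.2 (Deep SSM).** An SSM of depth $k$ and width $w$ has states $h_1,\dots,h_k$, each of dimension at most $w$, with fixed initial values and

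$$
\dot h_j=\mathbf A_j(h_1,\dots,h_{j-1},x)\,h_j+\mathbf b_j(h_1,\dots,h_{j-1},x).
$$

Its output is $\psi(h_1,\dots,h_k)$, and all maps are smooth. The model is

- *abelian* if, for each $j$, all values of $\begin{pmatrix}\mathbf A_j&\mathbf b_j\\0&0\end{pmatrix}$ commute;
- *restricted* if, for each $j$, all values of $\mathbf A_j$ commute;
- *diagonal* if all values of every $\mathbf A_j$ are real diagonal matrices.

An *integrator* is a layer with $\mathbf A_j=0$. Integrators belong to all three classes.

### 2.3 Approximation error

**Definition 2.3 (Optimal error).** Let

$$
E_k^{\rm ab}(w,\epsilon)=\inf_{\text{models}}\ \sup_x\ \sup_{0\le t\le\epsilon}\bigl\|\psi(h(t))-\Phi(t,0)\bigr\|,
$$

where the infimum is over abelian models of depth $k$ and width $w$. Define $E_k^{\rm res}$ and $E_k^{\rm diag}$ in the same way.

Smooth output maps are also allowed in the depth results of [1]. Our bounds remain valid, with adjusted constants, if the error is measured only at time $\epsilon$. They also remain valid for a single state $\Phi(t,0)h_0$, provided some $X_\ell h_0\neq0$.

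## 3 Theory

Prop. 3.1 and Prop. 3.2 bound the error from below and above, and together they give Thm. 3.3. Thm. 3.5 treats diagonal and restricted layers. The width exponents are

$$
\alpha_k=(k-1)2^k-(2^{k-1}-1),\qquad
\beta_k=(k-1)4^k-\frac{4^{k-1}-1}{3}.
$$

### 3.1 Error bounds of deep abelian SSMs

**Obstruction.** We first show that no choice of maps between layers removes the error.

**Proposition 3.1.** Suppose the target has a simple triple. There are $c,C>0$, depending only on the triple, such that for all $k\ge2$, $w\ge1$ and $\epsilon>0$,

$$
E_k^{\rm ab}(w,\epsilon)\ge\min\Bigl\{c,\ \frac{\epsilon^{2^k}}{(Cw)^{\alpha_k}}\Bigr\}.
$$

This remains true for continuous layer coefficients and an arbitrary output map.

See App. B.1 for the proof.

*Proof sketch.* Suppose a connected family of inputs leaves the first $j$ layers in one final state while moving the target by $\rho$. Interleave $\Theta(w)$ such families in a commutator pattern. Since layer $j+1$ is abelian, fixing its final state imposes only $w$ equations on half of the families. A Borsuk–Ulam argument gives a connected set of solutions along which a constant fraction of these families move through their full range. The other half are then chosen so that the commutators add up. The target now moves by $\Omega(w\rho^2)$, and the duration grows by a factor $O(w)$. ∎

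**Approximation.** A construction attains the same recursion for every target.

**Proposition 3.2.** Suppose that $\epsilon\le1$, or that every $\mathbf A(x)$ is skew-symmetric. There is $c>0$, depending only on $n$, such that for all $k\ge2$ and $w\ge1/c$,

$$
E_k^{\rm ab}(w,\epsilon)\le\frac{\epsilon^{2^k}}{(cw)^{\alpha_k}},
\qquad
E_k^{\rm diag}(w,\epsilon)\le\frac{\epsilon^{4^k}}{(cw)^{\beta_k}}.
$$

See App. B.2 for the proof.

*Proof sketch.* Each layer works on time blocks $\Theta(w)$ times longer than those of the layer below. It stores the lower layer's estimates on the short blocks and corrects each of them. An abelian correction squares the error, and a diagonal correction raises it to the fourth power. The corrected estimates are then multiplied. ∎

Combining the two propositions gives our main result.

**Theorem 3.3 (Depth–width error law).** Suppose the target has a simple triple. There are $c,C>0$, depending only on the target, such that for all $k\ge2$, $w\ge1/c$ and $0<\epsilon\le1$,

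$$
\frac{\epsilon^{2^k}}{(Cw)^{\alpha_k}}\;\le\;E_k^{\rm ab}(w,\epsilon)\;\le\;\frac{\epsilon^{2^k}}{(cw)^{\alpha_k}}.
$$

If every $\mathbf A(x)$ is skew-symmetric, this holds for all $\epsilon>0$, with the left side replaced by its minimum with $c$.

For one layer, the same proofs give $E_1^{\rm ab}=\Theta(\epsilon^2)$ for $\epsilon\le1$, uniformly in $w\ge 1/c$. This agrees with $\alpha_1=0$.

Solving the inequalities of Thm. 3.3 for $\epsilon$ shows how long a rotation can be tracked.

**Corollary 3.4.** Consider a skew-symmetric target with a simple triple. Let $k\ge2$, $w\ge1/c$ and $0<\delta<c$. The supremum of the horizons with $E_k^{\rm ab}(w,\epsilon)\le\delta$ lies between

$$
\delta^{2^{-k}}(cw)^{k-3/2+2^{-k}}
\quad\text{and}\quad
\delta^{2^{-k}}(Cw)^{k-3/2+2^{-k}}.
$$

### 3.2 Error bounds of diagonal and restricted SSMs

A diagonal layer combines a multiplicative gate with an additive input, and these two operations need not commute. Each contributes a factor of two to the approximation order.

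**Theorem 3.5.** Suppose the target has a simple triple. For all $k\ge2$, $w\ge1/c$ and $0<\epsilon\le1$,

$$
\frac{\epsilon^{4^k}}{(Cw)^{\alpha_{2k}}}\le E_k^{\rm diag}(w,\epsilon)\le\frac{\epsilon^{4^k}}{(cw)^{\beta_k}},
\qquad
\frac{\epsilon^{4^k}}{(Cw^2)^{\alpha_{2k}}}\le E_k^{\rm res}(w,\epsilon)\le E_k^{\rm diag}(w,\epsilon).
$$

See App. B.3 for the proof. The width exponents here agree only up to a constant factor. This is enough to determine the required depth.

**Corollary 3.6.** Suppose the target has a simple triple, $\epsilon=1$, and $w$ exceeds a constant depending on the target. Let $L=\log(1/\delta)/\log w\ge4$. The least depth with optimal error at most $\delta$ is

$$
\log_2\frac{L}{\log_2L}+O(1)
$$

for abelian models, and

$$
\frac12\log_2\frac{L}{\log_2L}+O(1)
$$

for diagonal or restricted models. The $O(1)$ terms depend only on the target.

See App. B.4 for the proof.

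## 4 Discussion

Depth fixes the order of approximation, while width sets the time scale on which that order acts. Thm. 3.3 can be read as the rate of [1] evaluated on a horizon shortened by the factor $\Theta(w)^{k-3/2+2^{-k}}$.

Heo et al. suggested that restricted layers add little to abelian ones [1, Rem. 3.9], based on a one-layer bound for linear output maps. With smooth output maps, Cor. 3.6 shows that they halve the depth needed for approximation.

### 4.1 Future directions

The exact width exponent for diagonal layers remains open. It lies between $\beta_k\sim k4^k$ and $\alpha_{2k}\sim2k4^k$. It would also be useful to find the law for underactuated targets, such as a body that can rotate directly about only two axes.

### 4.2 Related Work

**Structured SSMs.** The closest work is [1], whose framework and approximation question we adopt. Exact tracking of finite groups has been studied through circuit complexity [3], at finite precision [4], and in exact arithmetic [5, 6]. Muca Cirone et al. [7] described the path functionals of a diagonal layer and showed that stacks recover the path signature. Our diagonal construction builds on that description. Zubić et al. [8] obtain finite-precision lower bounds by summarizing each input block as an affine map, one layer at a time. We use the same blockwise view, with a topological argument in place of counting bits.

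**Expansions and topological bounds.** Repeatedly correcting the residual of a linear flow is Fer's method [10], and combining blocks along a tree is standard [9]. Nested commutators drive Barrington's theorem [12] and the Solovay–Kitaev algorithm [13]. Borsuk–Ulam bounds for continuous encodings are classical [14] and have been applied to attention states [15]. Our lower bound needs a connected set of colliding inputs, because that set is passed to the next layer.

## 5 Conclusion

We determined the optimal error of deep abelian SSMs on non-solvable flows with a simple triple, up to a constant factor in width. The order $\epsilon^{2^k}$ is attained at constant width and cannot be improved at any fixed width. Diagonal and restricted layers have optimal order $\epsilon^{4^k}$.

## 6 Limitations

Our results concern worst-case expressivity in continuous time, and we report no experiments. Width counts recurrent coordinates and does not count the size of the maps between layers. The constructions use real arithmetic, can be badly conditioned, and have constants that grow as a large power of $n$. The diagonal construction uses generator entries of both signs. The lower bounds require a simple triple and freely chosen switching times.

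## Appendix A. Topology for proofs

A *continuum* is a nonempty compact connected set. We use the Tietze extension theorem and the following classical results.

- **Borsuk–Ulam.** A continuous map $S^d\to\mathbb R^d$ takes equal values at some antipodal pair.
- **Poincaré–Miranda.** A continuous $G:[-1,1]^d\to\mathbb R^d$ has a zero if $\pm G_i(y)\ge0$ whenever $y_i=\pm1$.
- **Cut-wire theorem** [16]. If no component of a compact metric space $Z$ meets both of two closed subsets, then $Z$ is a disjoint union of two closed sets, one containing each subset.
- **Monotone–light factorization** [16]. Let $F:K\to\mathbb R^w$ be continuous, with $K$ compact metric. Collapsing each component of each fiber to a point gives a compact metric space. The map that $F$ induces on this space has totally disconnected fibers.
- **Dimension theorems** [17]. A compact metric space that maps continuously to $\mathbb R^w$ with totally disconnected fibers has dimension at most $w$. Every compact metric space of dimension at most $w$ embeds in $\mathbb R^{2w+1}$.

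In this appendix, $K=K_1\times\dots\times K_m$ is a product of continua in Euclidean spaces, with marked points $u_i^\pm\in K_i$. The $\eta$-neighborhood of $K_i$ is open and connected, so it contains a path from $u_i^-$ to $u_i^+$. Parameterize these paths by $[-1,1]$, and let $\Gamma_\eta$ be their product, defined on $[-1,1]^m$.

**Lemma A.1 (Crossing).** Let $f:K\to\mathbb R^m$ be continuous and let $r>0$. Suppose that $\pm f_1(p)\ge r$ when $p_1=u_1^\pm$, and that $\pm f_i(p)\ge0$ when $p_i=u_i^\pm$ for $i\ge2$. Then $K$ contains a continuum on which $f_2=\dots=f_m=0$ and $f_1$ has range exactly $[-r,r]$.

*Proof.* Let $Z=\{|f_1|\le r,\ f_2=\dots=f_m=0\}$. It suffices to find a component of $Z$ on which $f_1$ takes both values $\pm r$.

Suppose there is none. The cut-wire theorem splits $Z$ into disjoint closed sets $Z^\pm\supseteq Z\cap\{f_1=\pm r\}$. The two sets $Z^\pm\cup\{\pm f_1\ge r\}$ are closed and disjoint. Choose a continuous $g$ equal to $\pm1$ on them. Then $G=(g,f_2,\dots,f_m)$ has no zero on $K$.

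Extend $G$ continuously to the ambient space, and fix $\lambda>0$ with $\lambda\sqrt m<\frac12\min_K|G|$. For small $\eta$, uniform continuity near $K$ shows that $y\mapsto G(\Gamma_\eta(y))+\lambda y$ has no zero and satisfies the Poincaré–Miranda sign conditions. This is a contradiction. ∎

**Lemma A.2 (Connected collision).** Let $F:K\to\mathbb R^w$ be continuous, with $m>2w+1$. Some component of a fiber of $F$ contains points $p,p'$ such that $\{p_i,p_i'\}=\{u_i^-,u_i^+\}$ for all but at most $2w+1$ indices $i$.

*Proof.* Put $d=2w+1$. The factorization and dimension theorems give a continuous $G:K\to\mathbb R^d$ whose nonempty fibers are exactly the components of the fibers of $F$. Extend $G$ continuously to the ambient space.

Identify $S^d$ with the real polynomials $P$ of degree at most $d$ whose coefficient vector has norm one. Let $\nu(P)$ be the $(d+1)$-st smallest of $|P(1)|,\dots,|P(m)|$. This function is continuous and even. It is positive because $P$ has at most $d$ roots. Let $y_i(P)$ be $P(i)/\nu(P)$ clipped to $[-1,1]$. Then $y$ is continuous and odd, and at most $d$ coordinates of $y(P)$ differ from $\pm1$.

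Borsuk–Ulam gives $P_\eta$ with

$$
G\bigl(\Gamma_\eta(y(P_\eta))\bigr)=G\bigl(\Gamma_\eta(-y(P_\eta))\bigr).
$$

Let $\eta\to0$ along a subsequence on which both arguments of $G$ converge and the pattern of coordinates equal to $\pm1$ is constant. The limits $p,p'$ lie in $K$, satisfy $G(p)=G(p')$, and have the required coordinates. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Fix an abelian model. In this subsection, constants in $O(\cdot)$ depend only on the triple.

Choose six inputs at which $\mathbf A$ equals $\pm X_a$, and call them *letters*. A *word* is a finite sequence of letters, each held for a nonnegative time. Write $\Phi(u)$ for the target flow of a word $u$. Reversing $u$ and negating its letters gives a word $\bar u$ with $\Phi(\bar u)=\Phi(u)^{-1}$. We make no assumption on how the model responds to $\bar u$.

A *family* is a continuum of words with a common letter sequence and a common total duration. We identify its words with their vectors of holding times. Each layer is a linear ODE once the lower trajectories are given. By induction on the layers, its transition map and final state therefore depend continuously on the holding times.

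Let $z$ be a state of the first $j$ layers. A family is *$j$-frozen at $z$* if all its words take $z$ to the same state of these layers. A single word is always frozen. The concatenation of two frozen families is frozen, provided the second is frozen at the final state of the first.

We will prove the following statement by induction on $j$, for suitable $T$ and $\rho$.

> **$H_j(T,\rho)$.** For every $z$ and every $\ell\in\{1,2,3\}$, there are a family $K$ of duration at most $T$, $j$-frozen at $z$, and a continuous surjection $s:K\to[-\rho,\rho]$ such that $\Phi(u)=\exp(s(u)X_\ell)$.

The first lemma turns approximate motion along $X_\ell$ into exact motion. This keeps the constants independent of depth.

**Lemma B.1 (Straightening).** There are $\theta,\kappa\in(0,1)$, depending only on the triple, with the following property. Let $0<r\le\theta$. Suppose that for every $z$ and $\ell$ there are a family $K$ of duration at most $T$, $j$-frozen at $z$, and a continuous $\sigma:K\to[-r,r]$ whose range has length at least $r$, such that

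$$
\|\Phi(u)-I-\sigma(u)\gamma_\ell X_\ell\|\le\theta r\qquad(u\in K).
$$

Then $H_j(6T,\kappa r)$ holds.

*Proof.* Given such a family, choose $u^0$ with $\sigma(u^0)$ at the midpoint of the range, and append $\bar u^0$ to every word. Put $\tilde\sigma=\sigma-\sigma(u^0)$. The new family is frozen and has duration at most $2T$. Since $r^2\le\theta r$, its flow is

$$
I+\tilde\sigma\gamma_\ell X_\ell+O(\theta r).
$$

The range of $\tilde\sigma$ contains $[-r/2,r/2]$.

Starting from $z$, concatenate three such families, one for each $\ell$, each frozen at the final state of its predecessor. This gives a frozen family $K_1\times K_2\times K_3$ of duration at most $6T$.

Its flows lie in the connected matrix group with Lie algebra $\mathfrak s=\operatorname{span}(X_1,X_2,X_3)$. The algebra $\mathfrak s$ is three-dimensional and perfect, hence simple. A connected matrix group with semisimple Lie algebra is closed [18]. So for small $\theta$, the matrix logarithms of these flows lie in $\mathfrak s$, and

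$$
\log\Phi=\sum_{\ell}f_\ell X_\ell,\qquad f_\ell=\gamma_\ell\tilde\sigma_\ell+O(\theta r).
$$

Set $\kappa=\frac14\min\{1,|\gamma_1|,|\gamma_2|,|\gamma_3|\}$, and take $\theta$ small enough that the last error is at most $\kappa r$. Mark points of $K_\ell$ at which $\gamma_\ell\tilde\sigma_\ell$ is largest and smallest. When the $\ell$-th coordinate equals one of these points, $f_\ell\ge\kappa r$ or $f_\ell\le-\kappa r$, respectively. Apply Lemma A.1 with the desired direction listed first. ∎

**Lemma B.2 (Adding a layer).** There is $r_0\in(0,\theta]$, depending only on the triple, such that:

1. If $\tau>0$ and $\tau^2\le r_0$, then $H_1(24\tau,\kappa\tau^2)$ holds.
2. If $j<k$, $m\ge4w+2$ and $m\rho^2\le r_0$, then $H_j(T,\rho)$ implies $H_{j+1}(24mT,\kappa m\rho^2)$.

*Proof.* Fix a cyclic permutation $(a,b,\ell)$. For $|s|,|y|\le\rho\le1$, Taylor expansion gives

$$
e^{-sX_a}e^{-yX_b}e^{sX_a}e^{yX_b}=I+sy\,\gamma_\ell X_\ell+O(\rho^3).\tag{1}
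$$

*Part 1.* For $y\in[0,\tau]$, hold the letters

$$
X_b,\ X_a,\ -X_b,\ -X_a,\ X_b,\ -X_b
$$

for times $y,\tau,y,\tau,\tau-y,\tau-y$. Each of the four distinct letters is held for total time $\tau$. The first layer is abelian and its coefficients depend only on the input, so this family is $1$-frozen at every state.

The last two letters cancel in the target. By (1), the flow is $I+\tau y\,\gamma_\ell X_\ell+O(\tau^3)$. For small $r_0$, Lemma B.1 applies with $\sigma=\tau y$, $r=\tau^2$ and duration $4\tau$.

*Part 2.* Fix a starting state of the first $j+1$ layers. Using $H_j(T,\rho)$, concatenate $4m$ families

$$
K_i^1,\ K_i^2,\ K_i^3,\ K_i^4\qquad(i=1,\dots,m)
$$

in directions $X_b,X_a,X_b,X_a$. Each is chosen $j$-frozen at the final state of its predecessor.

The first $j$ layers now enter each of the $4m$ segments in a fixed state. Hence the affine map that a segment applies to layer $j+1$ depends only on the word chosen in that segment. All these affine maps commute, because in homogeneous coordinates they are exponentials of integrals of commuting matrices.

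For each $i$, apply Lemma A.1 to $K_i^2\times K_i^4$ with $f_1(u,u')=s(u)$ and $f_2(u,u')=s(u)+s(u')$, marking points where $s=\pm\rho$. We obtain a continuum $M_i$ on which the two segments have flows $e^{s_iX_a}$ and $e^{-s_iX_a}$, with $s_i$ ranging over $[-\rho,\rho]$. Mark points of $M_i$ where $s_i=\pm\rho$.

Define $F:\prod_iM_i\to\mathbb R^w$ by applying only the affine maps of the $X_a$-segments to the starting state of layer $j+1$. By Lemma A.2, $F$ is constant on a continuum $M$ containing points $p,p'$ with

$$
\sum_i|s_i(p)-s_i(p')|\ge2\rho(m-2w-1)\ge m\rho.\tag{2}
$$

Choose $y_i\in\{-\rho,\rho\}$ with $y_i(s_i(p)-s_i(p'))\ge0$. Fix words in $K_i^1$ and $K_i^3$ with flows $e^{y_iX_b}$ and $e^{-y_iX_b}$, and let the remaining segments range over $M$.

By commutativity, the final state of layer $j+1$ is a fixed affine function of $F$. The resulting family is therefore $(j+1)$-frozen, and its duration is at most $4mT$.

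Put $\sigma=\sum_is_iy_i$ and $r=m\rho^2$. Then $|\sigma|\le r$, and (2) gives $\sigma(p)-\sigma(p')\ge r$. Multiplying the $m$ commutators (1) gives

$$
\Phi=I+\sigma\gamma_\ell X_\ell+O(m\rho^3+m^2\rho^4).
$$

Since $\rho\le\sqrt r\le1$, the error is $O(r^{3/2})$. It is at most $\theta r$ for small $r_0$, so Lemma B.1 applies. ∎

*Proof of Prop. 3.1.* Take $m=m_0w$, where $m_0\ge\max\{6,1/(\kappa^2r_0)\}$ is a fixed integer. For $\tau>0$, define $r_1=\tau^2$ and $r_{j+1}=\kappa^2m\,r_j^2$. Then

$$
r_k=(\kappa^2m)^{2^{k-1}-1}\tau^{2^k}.
$$

The quantity $\kappa^2m\,r_j$ is squared at each step. If it starts at or below one, every $r_j\le1/(\kappa^2m)\le r_0$. Otherwise $r_1,\dots,r_k$ is increasing. In either case, $r_k\le r_0$ implies $r_j\le r_0$ for all $1\le j\le k$. Lemma B.2 then gives

$$
H_k\bigl(24^km^{k-1}\tau,\ \kappa r_k\bigr).
$$

Choose the largest $\tau$ for which $24^km^{k-1}\tau\le\epsilon$ and $r_k\le r_0$. This choice gives

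$$
r_k=\min\bigl\{r_0,\ \kappa^{2^k-2}\,24^{-k2^k}\,\epsilon^{2^k}m^{-\alpha_k}\bigr\}.
$$

Applying $H_k$ at the initial state yields two words of equal duration that leave the entire model in the same state. Their target flows are $\exp(\pm\kappa r_kX_\ell)$. Extend both words to duration $\epsilon$ by holding $X_1$ and then $-X_1$ for equal times. The model has the same output on both, so its error on one of them is at least

$$
\|\sinh(\kappa r_kX_\ell)\|\ge\tfrac12\kappa r_k\|X_\ell\|.
$$

For $k\ge2$ we have $k2^k\le4\alpha_k$, so all constants in the second term of the minimum are absorbed into $C^{-\alpha_k}$. This proves the proposition.

For a single state with $X_\ell h_0\ne0$, decrease $r_0$ so that $\|\sinh(\kappa r_kX_\ell)h_0\|\ge\frac12\kappa r_k\|X_\ell h_0\|$. ∎

### B.2 Proof of Proposition 3.2

Let $q=2$ in the abelian case and $q=4$ in the diagonal case. Write $\mathbf A$ for $\mathbf A(x(t))$. Either hypothesis gives $\|\Phi(t,s)^{\pm1}\|\le3$ for $0\le s\le t\le\epsilon$.

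**Step 1: correcting and multiplying estimates.** An *estimate* on an interval starting at $t_0$ is an absolutely continuous path $P$ of invertible matrices with $P(t_0)=I$. Its *defect* and *mass* are

$$
B=P^{-1}(\mathbf AP-\dot P),\qquad \mu=\int\|B\|.
$$

The residual $R=P^{-1}\Phi(\cdot,t_0)$ solves $\dot R=BR$, so $\|R^{\pm1}-I\|\le e^\mu-1$. If $\mu\le\frac12$, it follows that

$$
\|P^{\pm1}\|\le5,\qquad \|P-\Phi(\cdot,t_0)\|\le6\mu.\tag{3}
$$

For a vector path $f$, let $S[f]$ be its truncated signature, with components

$$
S_r[f](t)=\int_{t_0<s_1<\dots<s_r<t}f(s_r)\otimes\dots\otimes f(s_1)\,ds,\qquad 1\le r<q.
$$

For a matrix path, let $D_r$ be the same integral with matrix products, and set $D=I+D_1+\dots+D_{q-1}$. Thus $D[f]$ is an affine function of $S[f]$.

Let $\tilde B$ be a matrix path with $\tilde\mu=\int\|\tilde B\|\le\frac12$, and write $D=D[\tilde B]$. Then $\|D\|\le2$, $\|D^{-1}\|\le3$ and $\dot D=\tilde B(D-D_{q-1})$. The corrected estimate $PD$ has defect

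$$
D^{-1}\bigl((B-\tilde B)D+\tilde BD_{q-1}\bigr).\tag{4}
$$

Since $\int\|\tilde B\|\|D_{q-1}\|\le\tilde\mu^q/q!$, its mass is at most

$$
6\int\|B-\tilde B\|+2\tilde\mu^q.\tag{5}
$$

Next, let $Q_1,\dots,Q_m$ be estimates of mass at most $\mu$ on consecutive intervals starting at $t_1,\dots,t_m$. Extend each by $I$ before its interval and by its final value afterwards. On the $i$-th interval, the defect of $P=Q_m\cdots Q_1$ is the defect of $Q_i$ conjugated by $P(t_i)$. If $25m\mu\le\frac12$, induction on $i$ using (3) gives

$$
\operatorname{mass}(P)\le25m\mu.\tag{6}
$$

**Step 2: a hierarchy of estimates.** Fix an integer $m\ge1$ and put $\tau=\epsilon/m^{k-1}$. Partition $[0,\epsilon]$ into *$j$-blocks* of length $m^{j-1}\tau$, for $j=1,\dots,k$. Define $\mu_1=(2\tau)^q$ and $\mu_{j+1}=200m\,\mu_j^q$. Then

$$
\mu_k=(200m)^{\frac{q^{k-1}-1}{q-1}}\Bigl(\frac{2\epsilon}{m^{k-1}}\Bigr)^{q^k}.\tag{7}
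$$

We will show that the optimal error at width $O_n(m)$ is at most $6\mu_k$. If $\mu_k>\frac12$, the zero output suffices. So assume $\mu_k\le\frac12$.

The quantity $(200m)^{1/(q-1)}\mu_j$ is raised to the power $q$ at each step. Hence either every $\mu_j\le200^{-1/3}$, or the $\mu_j$ increase. In both cases, all $\mu_j\le\frac12$ and $2\tau<1$.

We construct an estimate $P_j$ of mass at most $\mu_j$ on every $j$-block, and write $B_j$ for its defect. On a $1$-block, take $P_1=D[\mathbf A]$. Applying (4) and (5) to the constant estimate $I$ gives

$$
B_1=P_1^{-1}\mathbf A D_{q-1}[\mathbf A],\qquad \int\|B_1\|\le2\tau^q\le\mu_1/2.
$$

Replace the inverse by a finite Neumann series:

$$
\tilde B_1=\sum_{r=0}^{q^2-1}(I-P_1)^r\,\mathbf AD_{q-1}[\mathbf A]
=B_1-(I-P_1)^{q^2}B_1.
$$

Since $\|I-P_1\|\le2\tau$, we have $\int\|\tilde B_1\|\le\mu_1$ and $\int\|B_1-\tilde B_1\|\le\mu_1^q$. For $j\ge2$, take $\tilde B_j=B_j$.

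By (5), the corrected estimate $P_jD[\tilde B_j]$ has mass at most $8\mu_j^q$. Let $P_{j+1}$ be the product of the $m$ corrected estimates in a $(j+1)$-block. By (6), its mass is at most $\mu_{j+1}$. Finally, (3) gives

$$
\sup_{t\le\epsilon}\|P_k(t)-\Phi(t,0)\|\le6\mu_k.\tag{8}
$$

**Step 3: the memory of each layer.** We first describe an ideal system that can switch and reset instantly.

Layer 1 stores the time $t$ and the signature $Y(t)=S[\mathbf A](t)$, taken from time zero. During a $(j+1)$-block with sub-blocks $J_1,\dots,J_m$, layer $j+1$ has $m$ *slots*. Slot $i$ stores $S[f_j1_{J_i}]$, for a *drive* $f_j$ defined below. The slots are reset when the $(j+1)$-block ends. The drives will have dimension bounded in terms of $n$ alone, and each $P_j$ with $j\ge2$ will be a polynomial in the memory of layers $1,\dots,j$.

The second layer needs separate treatment, because the first layer never resets. On a $1$-block $J_i$ starting at $t_i$, Chen's identity [11] reads

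$$
1+S[\mathbf A1_{J_i}](t)=(1+Y(t))\otimes(1+Y(t_i))^{-1}
$$

in the truncated tensor algebra. The inverse is a finite series. Hence $\tilde B_1$ and $\dot P_1$ are polynomials in $Y(t_i)$, $Y(t)$ and $\mathbf A$, of degree at most an absolute constant $d_0\ge2$.

Let $f_1$ list all monomials of degree at most $d_0$ in the entries of $Y(t)$ and $\mathbf A$. Then on $J_i$,

$$
(\tilde B_1,\dot P_1)=\Lambda(Y(t_i))\,f_1
$$

for a matrix $\Lambda$ of polynomials. Also $\dot Y$ is linear in $f_1$, so each slot records the increment of $Y$ on its sub-block. Once $J_i$ has begun, we recover $Y(t_i)$ by subtracting the increments in slots $i,\dots,m$ from $Y(t)$.

Since $S_r[\Lambda f]=\Lambda^{\otimes r}S_r[f]$ for constant $\Lambda$, the corrected estimate on $J_i$ is a polynomial in the memory. Before $J_i$ begins, its slot is zero and the same formula returns $I$. Thus $P_2$ is a polynomial in the memory of layers 1 and 2.

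For $j\ge2$, let $f_j=(B_j,\dot P_j)$. Each slot then determines both $P_j=I+\int\dot P_j$ and $D[B_j]$ on its sub-block. So $P_{j+1}$ is a polynomial in the slots of layer $j+1$.

On each $1$-block $J$, every drive has the form

$$
f_j=\varphi_{j,J}(\text{memory of layers }1,\dots,j;\ \mathbf A)\tag{9}
$$

with $\varphi_{j,J}$ smooth. This is clear for $j=1$. Inductively, the current slots obey $\dot S_r=f\otimes S_{r-1}$ with $S_0=1$, and the other slots are constant. The chain rule then gives the form (9) for $\dot P_j$. It also holds for $B_j=P_j^{-1}(\mathbf AP_j-\dot P_j)$, after replacing inversion by a smooth map that agrees with it on the compact set $\{\|P^{\pm1}\|\le5\}$. The same induction shows that the ideal memory is bounded uniformly over inputs.

**Step 4: implementing a slot.** Let $0<\eta\le\frac12$. We will let $\eta\to0$ with $k,m,\epsilon$ fixed, and constants in Steps 4 and 5 may depend on these parameters.

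For $q=2$, a slot is the integrator $\dot g=f$. For $q=4$, use the diagonal channels

$$
\dot g_v=\eta\langle v,f\rangle g_v+f,\qquad
v\in\{0,\ \pm\mathbf e_a,\ \pm(\mathbf e_a+\mathbf e_b)\},
$$

where $\mathbf e_a,\mathbf e_b$ range over the standard basis of the drive space. Put $\Delta(s)=\int_s^tf$. Starting from zero, these channels satisfy

$$
g_v(t)=\int_{t_0}^t e^{\eta\langle v,\Delta(s)\rangle}f(s)\,ds.
$$

Uniformly over drives with a common bound,

$$
\frac{g_v-g_{-v}}{2\eta}=\int\langle v,\Delta\rangle f+O(\eta^2),\qquad
\frac{g_v-2g_0+g_{-v}}{\eta^2}=\int\langle v,\Delta\rangle^2f+O(\eta^2).
$$

Polarization recovers every integral $\int\Delta_a\Delta_bf$ to the same accuracy. Moreover,

$$
S_1=g_0,\qquad S_2=\int\Delta\otimes f,\qquad S_3=\int\Delta\otimes f\otimes(g_0-\Delta).
$$

Hence a polynomial *decoder* recovers $S[f]$ from the channels with error $O(\eta^2)$.

**Step 5: smooth switching and resetting.** Layer 1 consists of a clock and one slot driven by $\mathbf A$. Every other layer $j+1$ has two banks of $m$ slots, which are active on alternate $(j+1)$-blocks. All states start at zero.

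For each $1$-block $J$, choose a smooth $\chi_J:\mathbb R\to[0,1]$, supported in the interior of $J$, with $\int\chi_J\ge(1-\eta)\tau$. Evaluate it at the clock. During $J$:

- The current slot of the active bank receives the drive $\chi_J\varphi_{j,J}$, where (9) is evaluated on the decoded active memory of the lower layers.
- All other slots receive drive zero.
- Every channel $g$ of the inactive bank receives the decay term $-\eta^{-1}\chi_Jg$.

Summing over $J$ defines a diagonal SSM with smooth coefficients.

We claim that the decoded active memory converges to the ideal memory as $\eta\to0$, uniformly in time and input. For layer 1, this is Step 4.

Suppose the claim holds through layer $j$. By (9), the drives of layer $j+1$ are uniformly bounded for small $\eta$. They converge in $L^1$ to the ideal drives, uniformly over inputs, so their signatures converge uniformly. The channels are also uniformly bounded, since their forcing and positive growth rates are bounded.

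Each inactive period multiplies a bank by at most $e^{-\tau/(2\eta)}$. Its leftover content therefore changes the decoded values by $O(\eta^{-2}e^{-\tau/(2\eta)})$, which tends to zero. Together with Step 4, this proves the claim for layer $j+1$.

Take the output map to be the polynomial for $P_k$, evaluated on the decoded memory. It uses only layers 1 and $k$, and neither of these switches banks. By (8), the limiting error is at most $6\mu_k$.

For $q=2$, it remains to make the layers abelian. Each slot above layer 1 obeys $\dot g=-\lambda(t)g+f$, where $\lambda$ is a smooth function of the clock. Store instead

$$
z=e^{\int_0^t\lambda}g,\qquad\text{so that}\qquad \dot z=e^{\int_0^t\lambda}f.
$$

This is an integrator. Higher layers and the output map recover $g$ smoothly from $z$ and the clock.

**Step 6: width.** Choose $N=N(n)$ that bounds the dimension of layer 1 and of every slot. The model has width at most $2Nm$. For $w\ge2N$, take $m=\lfloor w/(2N)\rfloor\ge w/(4N)$.

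The exponent of $1/m$ in (7) is

$$
\omega=(k-1)q^k-\frac{q^{k-1}-1}{q-1}.
$$

It equals $\alpha_k$ for $q=2$ and $\beta_k$ for $q=4$. For $k\ge2$ it is at least $q^k/2$. Thus, for an absolute constant $C_1\ge1$,

$$
6\mu_k\le C_1^{q^k}\epsilon^{q^k}m^{-\omega}
\le\epsilon^{q^k}\Bigl(\frac{w}{4NC_1^2}\Bigr)^{-\omega}.
$$

Taking $c=1/(4NC_1^2)$ completes the proof. ∎

### B.3 Proofs of Theorems 3.3 and 3.5

Thm. 3.3 follows from Prop. 3.1 and Prop. 3.2, taking the smaller of their constants $c$ and assuming $c\le1\le C$. When $\epsilon\le1$ and $w\ge1/c$, we have $\epsilon^{2^k}/(Cw)^{\alpha_k}\le c$, so the minimum can be dropped.

For Thm. 3.5, the upper bounds follow from Prop. 3.2 and the fact that diagonal models are restricted. For the lower bounds, replace each restricted layer by two consecutive integrators:

$$
\dot U_j=\mathbf A_j,\quad U_j(0)=0,
\qquad
\dot z_j=e^{-U_j}\mathbf b_j,\quad z_j(0)=h_j(0).
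$$

The values of $\mathbf A_j$ commute, so $\frac d{dt}e^{U_j}=\mathbf A_je^{U_j}$ and $h_j=e^{U_j}z_j$. Substitute this expression wherever a higher layer or the output uses $h_j$.

The result is an abelian model of depth $2k$ with the same output. Its width is at most $w^2$. In the diagonal case its width is at most $w$, since only the diagonal of $U_j$ is stored. Now apply Thm. 3.3. ∎

### B.4 Proof of Corollary 3.6

For sufficiently large $w$, the quantities $\log(cw)$, $\log(Cw)$ and $\log(Cw^2)$ are all within constant factors of $\log w$. For $k\ge2$, we have $\alpha_k=\Theta(k2^k)$ and $\beta_k,\alpha_{2k}=\Theta(k4^k)$. Thm. 3.3 and Thm. 3.5 therefore give

$$
\log\frac1{E_k(w,1)}=\Theta(kq^k\log w),
$$

with $q=2$ for abelian models and $q=4$ for the other two classes.

Thus there are $c',C'>0$ such that, for $k\ge2$, error at most $\delta$ requires $kq^k\ge c'L$ and follows from $kq^k\ge C'L$. The least $k\ge2$ satisfying either inequality is $\log_q(L/\log_2L)+O(1)$. Allowing depth one changes the least depth by at most one, because a layer can be left unused. ∎
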